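# The Exact Worst-Case Number of Orthogonal Matching Pursuit Screening Steps for Totally Positive Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal matching pursuit (OMP) screens variables by adding one predictor at a time. General bounds on the number of steps needed to collect all $d_0$ relevant predictors grow with the condition number of the design. This article shows that the condition number drops out for standardized Gaussian predictors whose partial correlations are nonnegative, possibly after sign changes. For every coefficient vector, the population version of OMP then selects at most $r^2(d_0-1)$ irrelevant predictors before it has found all relevant ones. Here $r<1$ is the largest canonical correlation between the two groups. An example attains the integer part of this bound, so the worst case is exactly $2d_0-2$ steps when $d_0\ge2$. The same holds for forward regression. For partial correlations of arbitrary sign, let $\omega$ be the spectral radius of the matrix of their absolute values. Population OMP needs at most $3d_0$ steps if $\omega\le1$, but no bound in terms of $d_0$ survives once $\omega$ may exceed 1 by any fixed amount. With bounded eigenvalues, bounded response variance and $n\beta_{\min}^2/(d_0\log d)\to\infty$, the bound $2d_0-2$ holds for samples with probability tending to one as $d\to\infty$. It remains sharp for each fixed $d_0$.

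## 1. Introduction

When the number of predictors $d$ far exceeds the sample size $n$, a screening method should return a short list that contains every relevant predictor. For a greedy method, the length of the list is the number of steps taken. This number governs both the cost of screening and the size of the model passed to the next stage.

Xie, Li, Shi and Lu [1] study this number for OMP, following Wang's analysis [2] of forward regression (FR). They assume that the eigenvalues of the predictor covariance lie between $1/c$ and $c$, that $\|\beta\|$ is bounded, and that

$$\log d=O(n^{\xi}),\qquad d_0=O(n^{\xi_0}),\qquad 1/\beta_{\min}=O(n^{\xi_{\min}}).\tag{1}$$

For $\xi+6\xi_0+12\xi_{\min}<1$, they obtain screening within $Kn^{\xi_0+4\xi_{\min}}$ steps, where $K$ depends on the eigenvalue and coefficient bounds. Their simulations use independent, autoregressive and grouped predictors.

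These three designs share a property that the theory in [1] does not use: all their partial correlations are nonnegative. This article determines how far the step bound can be improved on the class of designs with this property. The answer is $2d_0-2$, whatever the signs of the coefficients, and an example shows that no further step can be saved. Two more examples show where such a bound stops being possible. One concerns the signs of the partial correlations, and the other their sizes.

The proof rests on one observation. Selecting an irrelevant predictor adds a nonnegative rank-one matrix to the conditional precision matrix of the relevant predictors. The off-diagonal entries of that precision matrix cannot rise above zero. In suitable units, each false selection uses at least one unit of the available room, and the total room is less than $d_0-1$.

Section 2 reviews earlier work. Section 3 gives the model, the algorithm and the results. Section 4 evaluates the bounds on specific designs, and Section 5 concludes. All proofs are in the Appendix.

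## 2. Literature Review

Sure screening was introduced by Fan and Lv [3], who rank predictors by marginal correlation. Greedy methods can also find predictors that are marginally uncorrelated with the response. Their theory has two main branches.

The first branch excludes false selections altogether. Tropp's exact recovery condition [4] requires the regression of each irrelevant predictor on the relevant ones to have $\ell_1$ norm below one. Soussen et al. [5] give stepwise versions for OMP and FR, and the first inequalities in the proof of Lemma 2 are of this type. Elvira et al. [6] prove recovery in $d_0$ steps for a family of one-dimensional kernels that includes the first-order autoregressive one. The designs studied here can violate the exact recovery condition.

The second branch allows false selections and counts them through eigenvalues. Zhang [7] obtains $O(d_0\kappa\log 2\kappa)$ steps for OMP, where $\kappa$ is a restricted condition number. Somani et al. [8] show that the dependence on $\kappa$ is tight up to logarithms. Related statistical results are due to Ing and Lai [9] and Kozbur [10]. Under a complexity hypothesis, Lin, Mirrokni and Woodruff [11] rule out support size $O(d_0\kappa^{1-\epsilon})$ for every polynomial-time sparse least squares algorithm. Removing $\kappa$ therefore calls for a structural assumption.

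For Gaussian vectors, nonnegative partial correlations are equivalent to multivariate total positivity of order two [12]; see also [13]. Malioutov, Johnson and Willsky [14] introduced the larger class of walk-summable models.

The closest earlier work is that of Kelner, Koehler, Meka and Moitra [15], who learn graphical models in both classes greedily without condition number bounds. Their response is itself a node of the model, which restricts its coefficients. Their step counts grow as the weakest edge becomes weaker. Here the coefficients are arbitrary, and the population step bound does not depend on their values. On the other hand, their sample sizes need no lower bound on conditional variances, whereas Theorem 5 uses one.

Three further ingredients have known counterparts. The trace identity in Lemma 3 is analogous to Foster's theorem on electrical networks [16]. The quantity $\mu$ below is the magnitude of a matrix in the sense of Leinster [17]. Irrelevant predictors that are noisy sums of relevant ones are a standard source of examples [2, 18].

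## 3. Screening with Totally Positive Predictors

### 3.1. Model and Technical Conditions

The data $(X,y)$ consist of $n$ independent copies of

$$Y=x^\top\beta+\varepsilon,\qquad x\sim N(0,\Sigma),\qquad \varepsilon\sim N(0,\sigma^2).\tag{2}$$

Here $x$ and $\varepsilon$ are independent, $\sigma>0$, and $\Sigma$ is positive definite with unit diagonal. Let $T=\{j:\beta_j\ne0\}$ have size $d_0$, where $1\le d_0<d$, and let $\beta_{\min}=\min_{j\in T}|\beta_j|$.

Write $C=\Sigma_{TT}$ and $\Theta=\Sigma^{-1}$. The partial correlations are $R_{jk}=-\Theta_{jk}/\sqrt{\Theta_{jj}\Theta_{kk}}$ for $j\ne k$, with $R_{jj}=0$. Let $\omega$ be the spectral radius of $(|R_{jk}|)$. Two conditions are considered.

**(P) Total positivity up to signs.** There are $\zeta_j\in\{-1,1\}$ such that $\zeta_j\zeta_kR_{jk}\ge0$ for all $j,k$.

**(W) Walk-summability, including its boundary.** $\omega\le1$.

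Condition (P) implies $\omega<1$, because after the sign changes $R$ is nonnegative and $I-R$ is positive definite. It holds for first-order autoregressions, graphical models on trees, one-factor and latent tree models, and conditional autoregressions with nonnegative weights on any graph. It places no bound on the condition number.

Let $r\in[0,1)$ be the largest canonical correlation between $x_T$ and $x_{T^c}$. Equivalently, $r$ is the smallest nonnegative number with $\operatorname{Cov}(x_T\mid x_{T^c})\succeq(1-r^2)C$. Define also

$$\phi=\lambda_{\min}\{\operatorname{Cov}(x_T\mid x_{T^c})\}=1/\lambda_{\max}(\Theta_{TT})\in(0,1],$$

and, under (P), $\mu=\zeta_T^\top C^{-1}\zeta_T$.

### 3.2. OMP Algorithm

Let $\Pi_S$ project onto the orthogonal complement of the columns $X_j$, $j\in S$.

**Algorithm 1.**

*Step 1.* Start from $S^{(0)}=\emptyset$.

*Step 2.* Given $S=S^{(k-1)}$, form $S^{(k)}$ by adding an index $j\notin S$ of largest score. The OMP score is $|X_j^\top\Pi_Sy|$. The FR score is $|X_j^\top\Pi_Sy|/\|\Pi_SX_j\|$.

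*Step 3.* Repeat Step 2. As in [1], the resulting models may be compared by the extended BIC [19]:

$$\operatorname{BIC}(S)=\log(\|\Pi_Sy\|^2/n)+|S|(\log n+2\log d)/n.$$

For the population version, put

$$\rho_j(S)=\operatorname{Cov}(x_j,Y\mid x_S),\qquad \sigma_j^2(S)=\operatorname{Var}(x_j\mid x_S).$$

The population score $s_j(S)$ is $|\rho_j(S)|$ for OMP and $|\rho_j(S)|/\sigma_j(S)$ for FR. Let $M(S)=\max_{j\notin S}s_j(S)$.

If $A=T\setminus S$ is nonempty, then $\rho_A(S)=\operatorname{Cov}(x_A\mid x_S)\beta_A$ and $\operatorname{Cov}(x_A\mid x_S)\succeq\Theta_{AA}^{-1}\succeq\phi I$. Hence, for both methods,

$$M(S)\ge\|\rho_A(S)\|/\sqrt{|A|}\ge\phi\beta_{\min}>0.\tag{3}$$

For $0<\gamma\le1$, call a sequence of selections *$\gamma$-greedy* if, at each step, the current set $S$ does not contain $T$ and the added index satisfies $s_j(S)\ge\gamma M(S)$. A *population path* is a 1-greedy sequence continued until it contains $T$, with ties broken arbitrarily. It is also the path of the noiseless algorithm on a fixed design with Gram matrix $\Sigma$. A population path with $m$ irrelevant selections has $d_0+m$ steps.

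### 3.3. Theoretical Properties

Three lemmas prepare the theorems. The first records known closure properties [12, 14, 15].

**Lemma 1.** *For $U\subset\{1,\dots,d\}$, let $\Theta^U=\Sigma_{UU}^{-1}$. For $j\notin U$, let $h$ be the coefficient vector in the regression of $x_j$ on $x_U$.*

*(a) If $\Theta$ has nonpositive off-diagonal entries, so does every $\Theta^U$. Moreover, $h$ and $\Sigma$ are entrywise nonnegative.*

*(b) Under (W), there are $w_1,\dots,w_d>0$ such that, for all $U$, $i\in U$ and $j\notin U$,*

$$\sum_{k\in U\setminus\{i\}}|\Theta^U_{ik}|w_k\le\omega\Theta^U_{ii}w_i,\qquad \sum_{k\in U}|h_k|w_k\le\omega w_j.$$

Given distinct indices $j_1,\dots,j_m\notin T$, put $F_t=\{j_1,\dots,j_t\}$ and $U_t=T\cup F_t$, with $F_0=\emptyset$. Regress $x_{j_t}$ on $x_{U_{t-1}}$. Let $a_t\in\mathbb R^T$ contain the coefficients of the relevant predictors, and let $v_t$ be the residual variance. Define

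$$\alpha_t=\|a_t\|_1,\qquad q_t=\frac{\alpha_t^2-a_t^\top Ca_t}{v_t}.\tag{4}$$

The number $q_t$ serves as the cost of a false selection. Lemma 2 bounds each cost from below, and Lemma 3 bounds the total from above.

**Lemma 2.** *Let $j_1,\dots,j_m$ be the irrelevant indices of a $\gamma$-greedy sequence, in order of selection.*

*(a) For OMP, $\alpha_t\ge\gamma$.*

*(b) For FR with any $\Sigma$, and for OMP under (P),*

$$1\le q_t+(\gamma^{-2}-1)\alpha_t^2/v_t.$$

**Lemma 3.** *Let $j_1,\dots,j_m\notin T$ be any distinct indices.*

*(a) Under (P), $\sum_tq_t\le\min\{d_0-\mu,\ r^2(d_0-1)\}$.*

*(b) Under (W),*

$$\sum_tq_t\le\omega^2d_0,\qquad \sum_t\frac{\alpha_t^2-1+v_t}{v_t}\le2\big(1-\sqrt{1-\omega^2}\big)d_0.$$

*(c) Under (W), $\sum_t\alpha_t^2/v_t\le d_0/\phi$.*

Put $E_\gamma=(\gamma^{-2}-1)d_0/\phi$. This term vanishes for population paths.

**Theorem 1.** *Under (P), the number $m$ of irrelevant indices in a $\gamma$-greedy sequence for OMP or FR satisfies*

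$$m\le\min\{d_0-\mu,\ r^2(d_0-1)\}+E_\gamma.\tag{5}$$

*In particular, if $d_0\ge2$, every population path has at most $2d_0-2$ steps.*

Thus fewer than half of the selected predictors are irrelevant when a population path first contains $T$. The next theorem shows that (5) is exact for population paths.

**Theorem 2.** *Let $0<r<1$, and let $d_0,m,d$ be integers with $1\le m\le r^2(d_0-1)$ and $d\ge d_0+m$. There is a design satisfying (P), with canonical correlation $r$, with $\omega=r$, and with eigenvalues in $[1-r,\,1/(1-r)]$, that has the following property.*

*If the nonzero coefficients are equal, then OMP and FR each have a population path that begins with $m$ irrelevant predictors. If $m<r^2(d_0-1)$, every population path does so.*

Consequently, over all designs satisfying (P) with canonical correlation $r$, the longest population path has exactly

$$d_0+\lfloor r^2(d_0-1)\rfloor$$

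steps. For $d_0\ge2$ and $r$ near 1, this equals $2d_0-2$. The two theorems also determine the effect of the condition number on this class.

**Corollary 1.** *Fix $\kappa>1$. For either method, let $L(d_0,\kappa)$ be the greatest length of a population path over designs satisfying (P) with condition number at most $\kappa$. Then*

$$\lim_{d_0\to\infty}\frac{L(d_0,\kappa)}{d_0}=1+\Big(\frac{\kappa-1}{\kappa+1}\Big)^2.$$

A linear bound persists for partial correlations of arbitrary sign, up to $\omega=1$.

**Theorem 3.** *Under (W), the number $m$ of irrelevant indices in a $\gamma$-greedy sequence satisfies*

$$m\le\omega^2d_0+E_\gamma\quad\text{for FR},\qquad m\le2\big(1-\sqrt{1-\omega^2}\big)d_0+E_\gamma\quad\text{for OMP}.\tag{6}$$

*In particular, population paths have at most $2d_0$ steps for FR and $3d_0$ steps for OMP.*

For $\omega<1$, Theorem 2 shows that the population bound for FR is within one step of the truth. The constant for OMP in (6) is not claimed to be sharp.

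Neither the range of $\omega$ in Theorem 3 nor the family of sign patterns in Theorem 1 can be enlarged.

**Theorem 4.** *The following statements hold for both OMP and FR.*

*(a) For every $\omega_0>1$ and $m\ge1$, there is a model with $d_0=2$, with $\omega<\omega_0$, and with only one pair of predictors having negative partial correlation, in which every population path has $m+2$ steps.*

*(b) Prescribe the sign ($+$, $-$ or $0$) of every partial correlation. If this pattern violates (P), then some model with exactly this pattern has $d_0=2$ and needs more than $2d_0-2$ steps on every population path.*

It remains to pass from the population to the sample.

**Theorem 5.** *Assume (2) and (W). Let $b$ be the right-hand side, without $E_\gamma$, of any bound in (5) or (6) that applies. Suppose that*

$$\eta:=\frac{80}{\phi^2\beta_{\min}}\sqrt{\frac{\operatorname{Var}(Y)\,d_0\log d}{n}}\le\frac13.$$

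*Then, with probability at least $1-8d^{-d_0}$, Algorithm 1 selects all of $T$ within $d_0+b+\eta d_0$ steps. If $d\ge n$, then on the same event BIC decreases strictly until $T$ has been selected.*

Under (W), $\Theta\preceq2\operatorname{diag}(\Theta)$, so $1/\phi\le2\max_{i\in T}\Theta_{ii}$. Apart from $\operatorname{Var}(Y)$, the sample size requirement therefore involves the design only through the variance inflation factors of the relevant predictors. The irrelevant predictors may be almost collinear.

**Corollary 2.** *Assume (2) with $\sigma$ bounded, (P), $d\ge n$ and $d_0\ge2$. Let $\|\beta\|$ be bounded and the eigenvalues of $\Sigma$ lie between $1/c$ and $c$. Let (1) hold with $\xi+\xi_0+2\xi_{\min}<1$. Then, for OMP and FR:*

*(a) $P(T\subset S^{(2d_0-2)})\to1$. With probability tending to one, $T$ is also contained in every BIC minimizer among the first $k$ models, for any $2d_0-2\le k<n$.*

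*(b) For each fixed $d_0\ge3$, some models satisfying these assumptions, with $c$ depending on $d_0$, have $P(T\subset S^{(2d_0-3)})\to0$.*

*(c) For each $\epsilon\in(0,1)$, there is a $c$ depending only on $\epsilon$ with the following property. For any $d_0$ and equal nonzero coefficients allowed by the assumptions, some design satisfying them needs at least $(2-\epsilon)d_0-2$ steps with probability tending to one.*

## 4. Numerical Analysis

The values below come from closed-form calculations rather than simulation.

**Example 1 (the designs of [1]).** In the independent and grouped designs, the relevant predictors are independent of the others, so $r=0$. In the autoregressive design, $\Sigma_{jk}=0.5^{|j-k|}$ and $T=\{1,4,7\}$. This gives $\mu=23/9$ and $d_0-\mu=4/9<1$. In all three cases, Theorem 1 gives exactly $d_0$ population steps, in agreement with [4]. These designs do not exhibit the worst case of their class.

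**Example 2 (groups with a common factor).** Let $x_j=\ell_jZ+(1-\ell_j^2)^{1/2}e_j$, where $Z,e_1,\dots,e_d$ are independent standard normal variables. Take $\ell_j=\sqrt{1/2}$ and $\beta_j=1$ for $j\le3$. Take $\ell_j=\sqrt{19/20}$ and $\beta_j=0$ otherwise.

The regression of an irrelevant predictor on $x_T$ has three equal coefficients with sum $\frac32\sqrt{19/40}\approx1.03$. Population marginal screening therefore ranks all $d-3$ irrelevant predictors first.

For a positive penalty, the population Lasso solution is unique, so it is constant on $T$ and on $T^c$. A nonzero solution vanishing on $T^c$ would violate the optimality conditions by the same factor $1.03$. Hence every nonzero solution uses all $d-3$ irrelevant predictors.

In contrast, population OMP takes exactly four steps. Here $\mu=3/2$ and $\phi\ge1/2$. By Theorem 5, four steps also suffice for samples, with probability tending to one, when $d\to\infty$ and $\log d=o(n)$. The largest eigenvalue is of order $d$, so the assumptions of [1] fail.

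**Example 3 (a worst case).** In Theorem 2, take $d_0=8$, $m=6$ and $r^2=0.9$. The correlations are $9/17$ within the relevant group, $3/5$ within the group of six irrelevant predictors, and about $0.594$ between the groups. With unit coefficients, the initial scores are about $4.71$ and $4.75$, respectively. Both population methods select the six irrelevant predictors first and need $14=2d_0-2$ steps.

## 5. Conclusion and Future Research

For standardized Gaussian predictors that are totally positive up to signs, population OMP and FR need exactly $2d_0-2$ steps in the worst case when $d_0\ge2$. On this class, the same number replaces the bound $Kn^{\xi_0+4\xi_{\min}}$ of [1] for samples, under a weaker restriction on the exponents. No other sign pattern guarantees this number. For arbitrary signs, $\omega=1$ is the exact limit for a population bound that depends only on $d_0$.

Two questions remain open. Under (W), the worst-case number of false OMP selections per relevant predictor lies asymptotically between $\omega^2$ and $2(1-\sqrt{1-\omega^2})$, and its value is not determined here. Also, the sample size condition of Theorem 5 is sufficient but is not claimed to be necessary.

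## Appendix

### Proofs of Lemmas and Theorems

Replacing $(x_j,\beta_j)$ by $(\zeta_jx_j,\zeta_j\beta_j)$ changes neither the scores nor $\alpha_t,v_t,q_t,r,\phi,\omega$. Under (P), we therefore assume that $\Theta$ has nonpositive off-diagonal entries, so that $\mu=\mathbf 1^\top C^{-1}\mathbf 1$.

If the regression of $x_j$ on $x_U$ has coefficients $h$ and residual variance $v$, block inversion gives

$$\Theta^{U\cup\{j\}}=\begin{pmatrix}\Theta^U+hh^\top/v&-h/v\\-h^\top/v&1/v\end{pmatrix}.\tag{A.1}$$

**Proof of Lemma 1.** Removing variable $j$ replaces the precision matrix by $\Theta'_{ik}=\Theta_{ik}-\Theta_{ij}\Theta_{jk}/\Theta_{jj}$.

(a) This operation keeps the off-diagonal entries nonpositive, so the first claim follows by induction. Then (A.1) gives $h\ge0$. Taking $U=\{k\}$ gives $\Sigma_{jk}\ge0$.

(b) Choose a Perron vector on each connected component of $(|R_{ik}|)$. This gives $u>0$ with $\sum_k|R_{ik}|u_k\le\omega u_i$. With $w_k=u_k/\sqrt{\Theta_{kk}}$, the first inequality holds for the full index set. It survives the removal of $j$ because $\omega\le1$:

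$$\sum_{k\ne i,j}|\Theta'_{ik}|w_k\le\omega\Theta_{ii}w_i-|\Theta_{ij}|w_j+\frac{|\Theta_{ij}|}{\Theta_{jj}}\big(\omega\Theta_{jj}w_j-|\Theta_{ij}|w_i\big)\le\omega\Theta'_{ii}w_i.$$

The second inequality is the first one applied to the last row of (A.1). ∎

**Proof of Lemma 2.** Drop the subscript $t$. Let $S$ be the set just before $j=j_t$ is selected, and let $U=U_{t-1}$. Then $F_{t-1}\subset S\subset U$.

Write $x_j=h^\top x_U+e$, where $e$ is independent of $(x_U,Y)$. Conditional covariances involving a member of $S$ vanish. With $G=\operatorname{Cov}(x_T\mid x_S)$, it follows that

$$\rho_j=\sum_{i\in T}a_i\rho_i,\qquad \sigma_j^2=v+a^\top Ga,\tag{A.2}$$

where $\rho_i$, $\sigma_i$ and $M$ are evaluated at $S$.

For OMP, (A.2) gives $\gamma M\le|\rho_j|\le\alpha M$. Since $M>0$, part (a) follows. Under (P), $h$ and $\Sigma$ are nonnegative, so

$$v=1-h^\top\Sigma_{UU}h\le1-a^\top Ca\le\gamma^{-2}\alpha^2-a^\top Ca.$$

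Dividing by $v$ proves (b) for OMP.

For FR, put $\bar\alpha=\sum_{i\in T}|a_i|\sigma_i\le\alpha$. Since $|\rho_i|\le M\sigma_i$, (A.2) gives $\gamma\sigma_j\le\bar\alpha$. Therefore

$$v\le(\bar\alpha^2-a^\top Ga)+(\gamma^{-2}-1)\alpha^2.\tag{A.3}$$

For $i,k\in T$ and $z\in\{-1,1\}$,

$$\sigma_i\sigma_k-zG_{ik}\le\tfrac12\operatorname{Var}(x_i-zx_k\mid x_S)\le\tfrac12\operatorname{Var}(x_i-zx_k)=1-zC_{ik}.$$

Choose $z$ so that $z|a_ia_k|=a_ia_k$, multiply by $|a_ia_k|$, and sum over $i,k$. This gives $\bar\alpha^2-a^\top Ga\le\alpha^2-a^\top Ca$. Substitution in (A.3) proves (b) for FR. ∎

**Proof of Lemma 3.** Put $Q=\sum_tq_t$ and $B=\sum_ta_ta_t^\top/v_t$. Repeated use of (A.1) gives

$$C^{-1}+B=(\Theta^{U_m})_{TT}=\operatorname{Cov}(x_T\mid x_{F_m})^{-1}\preceq\operatorname{Cov}(x_T\mid x_{T^c})^{-1}.\tag{A.4}$$

(a) Let $J=\mathbf 1\mathbf 1^\top$. Since $a_t\ge0$, we have $Q=\operatorname{tr}\{B(J-C)\}$.

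The matrix $J-C$ has zero diagonal and nonnegative entries. By Lemma 1 and (A.4), the off-diagonal entries of $C^{-1}+B$ are nonpositive. Hence $\operatorname{tr}\{(C^{-1}+B)(J-C)\}\le0$, which reads

$$Q\le d_0-\mu.\tag{A.5}$$

The Cauchy–Schwarz inequality gives $C\succeq J/\mu$, and the diagonal entries show that $\mu\ge1$. By (A.4) and the definition of $r$, we have $(1-r^2)B\preceq r^2C^{-1}$. Thus

$$(1-r^2)Q\le(1-1/\mu)(1-r^2)\mathbf 1^\top B\mathbf 1\le r^2(\mu-1).$$

Adding $r^2$ times (A.5) gives $Q\le r^2(d_0-1)$.

(b) If $\omega=0$, then $a_t=0$ and $v_t=1$, and both sums vanish. Assume $\omega>0$, and take $w$ from Lemma 1. For $i\ne k$ and real $z$, define

$$N_{ik}(z)=|z|\frac{w_k}{w_i}-z\Sigma_{ik},\qquad \widetilde N_{ik}(z)=|z|\Big(\frac{w_k}{w_i}-|\Sigma_{ik}|\Big).$$

Lemma 1(b), applied to the regression of $x_k$ on $x_i$, gives $|\Sigma_{ik}|w_i\le w_k$. Hence $0\le\widetilde N_{ik}\le N_{ik}$, and both functions are subadditive and positively homogeneous. Put

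$$\Phi_t=\sum_{i\in T}\sum_{k\in F_t}N_{ik}(-\Theta^{U_t}_{ik}),$$

and define $\widetilde\Phi_t$ likewise from $\widetilde N$. Both vanish at $t=0$.

*Step 1 (the final value).* For $U=U_m$ and $i\in T$, we have $\sum_{k\in U}\Theta^U_{ik}\Sigma_{ik}=1$ and $\Theta^U_{ii}\ge1$. Lemma 1(b) then gives

$$\sum_{k\in U\setminus\{i\}}N_{ik}(-\Theta^U_{ik})\le\omega\Theta^U_{ii}+1-\Theta^U_{ii}\le\omega.$$

All terms are nonnegative, so

$$\widetilde\Phi_m\le\Phi_m\le\omega d_0.\tag{A.6}$$

*Step 2 (one increment).* Write $j=j_t$ and $F=F_{t-1}$. Let $h$ be the coefficient vector of $x_j$ on $x_{T\cup F}$, and drop the subscript $t$ from $a,\alpha,v$. By (A.1) and subadditivity,

$$v(\Phi_t-\Phi_{t-1})\ge\sum_{i\in T}\Big\{N_{ij}(h_i)-\sum_{k\in F}N_{ik}(h_ih_k)\Big\}.\tag{A.7}$$

The same inequality holds with tildes. In both versions, the terms involving $w$ add up to

$$\Big(\sum_{i\in T}\frac{|h_i|}{w_i}\Big)\Big(w_j-\sum_{k\in F}|h_k|w_k\Big)\ge\frac1\omega\Big(\sum_{i\in T}\frac{|h_i|}{w_i}\Big)\Big(\sum_{i\in T}|h_i|w_i\Big)\ge\frac{\alpha^2}{\omega}.$$

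The first inequality uses Lemma 1(b) and $\omega\le1$. The second is the Cauchy–Schwarz inequality.

*Step 3 (the first sum).* By the normal equations, the remaining terms of (A.7) equal

$$-\sum_{i\in T}h_i\Big(\Sigma_{ij}-\sum_{k\in F}h_k\Sigma_{ik}\Big)=-a^\top Ca.$$

Thus $\Phi_t-\Phi_{t-1}\ge(\alpha^2/\omega-a^\top Ca)/v\ge q_t/\omega$. Together with (A.6), this gives $Q\le\omega^2d_0$.

*Step 4 (the second sum).* For $i\in T$, we have $v\le\operatorname{Var}(x_j\mid x_i)=1-\Sigma_{ij}^2$. In the version of (A.7) with tildes, the remaining terms are therefore at least

$$-\sum_{i\in T}|h_i||\Sigma_{ij}|\ge-\alpha\sqrt{1-v}.$$

Let $\lambda=(1+\sqrt{1-\omega^2})/(2\omega)$, so that $\lambda+1/(4\lambda)=1/\omega$. Since $\alpha\sqrt{1-v}\le\alpha^2/(4\lambda)+\lambda(1-v)$,

$$\widetilde\Phi_t-\widetilde\Phi_{t-1}\ge\frac{\alpha^2/\omega-\alpha\sqrt{1-v}}{v}\ge\lambda\,\frac{\alpha^2-1+v}{v}.$$

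Now sum over $t$, apply (A.6), and note that $\omega/\lambda=2(1-\sqrt{1-\omega^2})$.

(c) By (b), $Q\le d_0$. Hence (A.4) gives

$$\sum_t\alpha_t^2/v_t=Q+\operatorname{tr}(BC)\le\operatorname{tr}\{(C^{-1}+B)C\}\le\operatorname{tr}(C)/\phi=d_0/\phi.\qquad∎$$

**Proof of Theorem 1.** Sum Lemma 2(b) over $t$. Since (P) implies (W), Lemma 3(c) gives $m\le\sum_tq_t+E_\gamma$. Lemma 3(a) then gives (5). For $\gamma=1$ and $d_0\ge2$, the integer $m$ is less than $d_0-1$, because $r<1$. ∎

**Proof of Theorem 2.** Let $F$ be a set of $m$ indices disjoint from $T$, and put $g=r/\sqrt{d_0m}$. Let $(z_T,z_F)$ be centered Gaussian with precision matrix

$$\begin{pmatrix}I_{d_0}&-g\mathbf 1\mathbf 1^\top\\-g\mathbf 1\mathbf 1^\top&I_m\end{pmatrix}.$$

Obtain $x$ by standardizing $z$ and appending $d-d_0-m$ independent standard normal variables.

The displayed matrix acts as the identity on contrasts within either group. On the two normalized group sums, it acts as $\left(\begin{smallmatrix}1&-r\\-r&1\end{smallmatrix}\right)$. It is therefore positive definite, (P) holds, and both $\omega$ and the canonical correlation equal $r$. For $i\in T$ and $j\in F$,

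$$\operatorname{Var}(z_i)=1+\frac{r^2}{d_0(1-r^2)},\qquad \operatorname{Var}(z_j)=1+\frac{r^2}{m(1-r^2)}.\tag{A.8}$$

These variances lie in $[1,1/(1-r^2)]$, and the extreme eigenvalues of $\operatorname{Cov}(z)$ are $1/(1\pm r)$. So the eigenvalues of $\Sigma$ lie in $[1-r,1/(1-r)]$.

With equal coefficients, $x^\top\beta$ is a nonzero multiple of $W=\sum_{i\in T}z_i$. The contrast $z_i-W/d_0$ has variance $1-1/d_0$ and is independent of $(W,z_F)$. For $j\in F$, the variables $z_j-gW$ are independent standard normal and are independent of $z_T$.

Fix $S\subsetneq F$, $i\in T$ and $j\in F\setminus S$. With $\nu=\operatorname{Var}(W\mid z_S)$,

$$\operatorname{Cov}(z_i,W\mid z_S)=\nu/d_0,\qquad \operatorname{Var}(z_i\mid z_S)=1-1/d_0+\nu/d_0^2,$$

$$\operatorname{Cov}(z_j,W\mid z_S)=g\nu,\qquad \operatorname{Var}(z_j\mid z_S)=1+g^2\nu.$$

For FR, it follows that

$$\frac{s_j(S)^2}{s_i(S)^2}=\frac{g^2d_0(d_0-1)+g^2\nu}{1+g^2\nu}.$$

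For OMP, the same formula holds with $\nu$ replaced by $\operatorname{Var}(W)$. In both cases the denominator is at most $1/(1-r^2)$. Hence

$$\frac{s_j(S)^2}{s_i(S)^2}\ge1+\Delta,\qquad \Delta=(1-r^2)\Big\{\frac{r^2(d_0-1)}m-1\Big\}\ge0.\tag{A.9}$$

The appended variables have score zero. So a member of $F$ has the largest score until $F$ is exhausted, and only members of $F$ do when $\Delta>0$. More generally, if $\gamma^2(1+\Delta)>1$, a $\gamma$-greedy sequence selects nothing outside $F$ until $F$ is exhausted. ∎

**Proof of Corollary 1.** Wielandt's inequality [20] states that, if $\Sigma$ has condition number at most $\kappa$ and $u^\top v=0$, then

$$|u^\top\Sigma v|\le\frac{\kappa-1}{\kappa+1}\sqrt{u^\top\Sigma u\cdot v^\top\Sigma v}.$$

Thus $r\le(\kappa-1)/(\kappa+1)$, and Theorem 1 gives the upper bound.

For the lower bound, fix $0<r<(\kappa-1)/(\kappa+1)$ and take $m=\lfloor r^2(d_0-1)\rfloor$ in Theorem 2. As $d_0\to\infty$, the variances (A.8) tend to 1. The condition number therefore tends to $(1+r)/(1-r)<\kappa$. Hence $\liminf L(d_0,\kappa)/d_0\ge1+r^2$. Finally, let $r$ increase to $(\kappa-1)/(\kappa+1)$. ∎

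**Proof of Theorem 3.** For FR, sum Lemma 2(b) and apply Lemma 3(b) and (c). For OMP, Lemma 2(a) gives $1-\alpha_t^2\le(\gamma^{-2}-1)\alpha_t^2$, so

$$1\le\frac{\alpha_t^2-1+v_t}{v_t}+(\gamma^{-2}-1)\frac{\alpha_t^2}{v_t}.$$

Sum over $t$ and apply Lemma 3(b) and (c) again. ∎

**Proof of Theorem 4.** (a) Let $0<\tau\le1/2$, and let $Z_0,Z_1,e_3,\dots,e_{m+2}$ be independent standard normal variables. Put

$$x_1=\tau Z_0+\sqrt{1-\tau^2}\,Z_1,\qquad x_2=\tau Z_0-\sqrt{1-\tau^2}\,Z_1,\qquad x_j=\frac{x_1+x_2+e_j}{\sqrt{1+4\tau^2}}\quad(j\ge3).$$

Let $Y=x_1+x_2+\varepsilon$. For $S\subset\{3,\dots,m+2\}$, write $\nu=\operatorname{Var}(Z_0\mid x_S)>0$.

For either method, a relevant predictor has score at most $2\tau^2\nu/\sqrt{1-\tau^2}$. An unselected irrelevant predictor has score at least $4\tau^2\nu/\sqrt{1+4\tau^2}$, which is larger. So all $m$ irrelevant predictors are selected first.

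The quadratic form of $\Theta$ is

$$\frac{(x_1+x_2)^2}{4\tau^2}+\frac{(x_1-x_2)^2}{4(1-\tau^2)}+\sum_{j\ge3}\big(\sqrt{1+4\tau^2}\,x_j-x_1-x_2\big)^2.$$

Hence $-1<R_{12}<0$, and $0<R_{1j}=R_{2j}=\Theta_{11}^{-1/2}\le2\tau$ for $j\ge3$. All other pairs have zero partial correlation. Therefore $\omega\le1+2\tau\sqrt{2m}$, which is below $\omega_0$ for small $\tau$.

(b) By Harary's theorem [21], a signed graph can be made nonnegative by vertex sign changes exactly when no cycle has a negative sign product. The pattern thus contains such a cycle, say $0,1,\dots,L-1$ with $L\ge3$. After sign changes, its only negative edge is $(L-1,0)$.

Let $A$ be the signed adjacency matrix of this cycle. Its eigenvalues are $2\cos\{(2l+1)\pi/L\}$, $0\le l<L$. The largest is $2\cos(\pi/L)$, with eigenspace spanned by $(\cos(k\pi/L))_k$ and $(\sin(k\pi/L))_k$.

Give the cycle the precision matrix $\{2\cos(\pi/L)+\tau\}I-A$, make all other variables independent, and standardize. As $\tau\downarrow0$, the correlations on the cycle satisfy $\Sigma_{kl}\to\cos\{(k-l)\pi/L\}$. For $Y=x_0+x_2+\varepsilon$,

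$$\operatorname{Cov}(x_k,Y)\to2\cos(\pi/L)\cos\{(k-1)\pi/L\}.$$

The absolute value of this limit has its unique maximum at $k=1$. For small $\tau$, both methods therefore select the irrelevant predictor $x_1$ first, with a strict margin. By continuity, this persists when the remaining edges of the pattern receive sufficiently small precision entries of the required signs. ∎

**Proof of Theorem 5.** Put

$$V=\operatorname{Var}(Y),\qquad \delta=10\sqrt{d_0\log d/n},\qquad \theta=\frac{\delta\sqrt V}{\phi\beta_{\min}}=\frac{\phi\eta}8.$$

Since $V\ge\phi\beta_{\min}^2$ and $\phi\le1$, we have $\delta\le\theta\le1/24$. In particular, $n\ge8d_0$.

*Step 1 (concentration).* Fix $S$ with $|S|\le4d_0$, fix $j\notin S$, and put $N=n-|S|\ge n/2$. The Gram matrix of $(\Pi_SX_j,\Pi_Sy)$ is Wishart with $N$ degrees of freedom. Its scale matrix is the covariance of $(x_j,Y)$ given $x_S$. Denote the entries of this Gram matrix, divided by $N$, by $\hat\sigma_j^2$, $\hat\rho_j$ and $\hat\sigma_Y^2$.

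We use the bound $P(|\chi^2_N/N-1|>\delta)\le2e^{-N\delta^2/8}$, valid for $0<\delta<1$ [22]. Apply it to the two standardized residual variables, to their sum and to their difference. By polarization,

$$|\hat\rho_j-\rho_j|\le\delta\sigma_j\sqrt V,\qquad |\hat\sigma_j^2/\sigma_j^2-1|\le\delta,\qquad \hat\sigma_Y^2\le(1+\delta)V,\tag{A.10}$$

except with probability at most $8e^{-n\delta^2/16}$. There are at most $d^{5d_0}$ pairs $(S,j)$. So (A.10) holds for all of them with probability at least $1-8d^{-d_0}$. Work on this event.

*Step 2 (the sample path is nearly greedy).* Suppose that $|S|\le4d_0$ and $T\not\subset S$. By (3), $\delta\sqrt V\le\theta M$. The sample scores are proportional to $\hat s_j=|\hat\rho_j|$ for OMP and to $\hat s_j=|\hat\rho_j|/\hat\sigma_j$ for FR. In both cases,

$$\frac{s_j-\theta M}{\sqrt{1+\delta}}\le\hat s_j\le\frac{s_j+\theta M}{\sqrt{1-\delta}}.$$

Comparing the selected index $j$ with a population maximizer gives

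$$s_j\ge(1-\delta)(1-\theta)M-\theta M\ge(1-3\theta)M.$$

The step is thus $\gamma$-greedy with $\gamma=1-3\theta\ge7/8$. For this value, $\gamma^{-2}-1\le8\theta$, so $E_\gamma\le\eta d_0$.

*Step 3 (counting).* Stop the path when it contains $T$ or has $4d_0$ members, whichever comes first. By Theorem 1 or 3, it then has at most $b+\eta d_0<3d_0$ irrelevant members. It therefore has fewer than $4d_0$ members and contains $T$. This proves the step bound.

*Step 4 (BIC).* At each of these steps, $|\hat\rho_j|/\sigma_j\ge s_j-\theta M\ge(1-4\theta)\phi\beta_{\min}$. The logarithm of the residual sum of squares thus falls by at least

$$\frac{\hat\rho_j^2}{\hat\sigma_j^2\hat\sigma_Y^2}\ge\frac{(1-4\theta)^2\phi^2\beta_{\min}^2}{(1+\delta)^2V}=\frac{(1-4\theta)^2\delta^2}{(1+\delta)^2\theta^2}\ge\delta^2.$$

If $d\ge n$, this exceeds the added penalty $(\log n+2\log d)/n$. ∎

**Proof of Corollary 2.** The assumptions give $\phi\ge1/c$, bounded $\operatorname{Var}(Y)$, and $\eta^2=O(n^{\xi+\xi_0+2\xi_{\min}-1})\to0$.

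(a) By Wielandt's inequality, $r$ is bounded away from 1. For large $n$,

$$r^2(d_0-1)+\eta d_0\le(r^2+2\eta)(d_0-1)<d_0-1.$$

Both claims now follow from Theorem 5.

(b) In Theorem 2, take $m=d_0-2$, unit coefficients, and a fixed $r$ with $(d_0-2)/(d_0-1)<r^2<1$. The eigenvalue condition holds with $c=2/(1-r)$, and $\Delta$ in (A.9) is a positive constant. By the proof of Theorem 5, with probability tending to one the sample path is $\gamma$-greedy until it contains $T$, with $\gamma\to1$. Eventually $\gamma^2(1+\Delta)>1$, so the path begins with all $m$ members of $F$.

(c) Take $r^2=1-\epsilon/2$ and $m=\lfloor(1-\epsilon)(d_0-1)\rfloor$. Then $d_0+m\ge(2-\epsilon)d_0-2$. If $m=0$, there is nothing to prove. Otherwise $\Delta\ge\epsilon^2/4$, and the argument for (b) applies with $c=2/(1-r)$. ∎
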